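# Block-sparse compressed sensing: Gaussian constants from scrambled Fourier measurements with long blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signals with $K$ nonzero blocks of length $d$ can be recovered from $O(Kd)$ Gaussian measurements when the blocks are long. For partial Fourier matrices, which can be applied quickly, the known uniform guarantees multiply $Kd$ by logarithmic factors. We prove that a random permutation of the columns removes these factors and gives the Gaussian constants. Let the signal length $N$ be large, let $d\gg\log^5N$, and let the number $M$ of rows satisfy $(\log N)^{C_0}\le M\le N/2$ for an absolute constant $C_0$. Then, with high probability, global mixed $\ell_2/\ell_p$-norm optimization stably recovers all $K$-block-sparse signals from $M\ge(c_p+\varepsilon)Kd$ scrambled Fourier or Hadamard measurements. Here $c_1=4$, $c_{1/2}=1+2/\sqrt3$, and $c_p$ tends to the information-theoretic limit $2$ as $p\to0$. Without the permutation, no choice of Fourier rows has a constant lower restricted isometry bound unless $M$ is at least of order $Kd\log(N/(Kd))$.

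**Keywords:** block-sparse compressed sensing; non-convex model; partial Fourier matrix; restricted isometry property; tight frame

## 1. Introduction

Compressed sensing reconstructs a sparse signal $x$ of length $N$ from $M<N$ linear measurements $y=\Phi x$ [1,2]. In many applications the nonzero entries lie in a few blocks. Suppose that $x$ has $n=N/d$ blocks of length $d$, of which at most $K$ are nonzero. A Gaussian matrix then has the block restricted isometry property (B-RIP) with $M=O(Kd+K\log(n/K))$ rows [3]. For long blocks the logarithmic term is negligible, and the convex mixed $\ell_2/\ell_1$-norm optimization recovers all such signals from about $4Kd$ measurements when $K\ll n$ [4,5]. Yin, Li and Fang [6] proposed the non-convex mixed $\ell_2/\ell_p$-norm optimization and proved its stability under a B-RIP condition.

A Gaussian matrix is expensive to store and to apply, so large problems call for partial Fourier or Hadamard matrices. These are cited in [6] as examples of the ordinary restricted isometry property (RIP), but the only B-RIP example given there is Gaussian. The RIP bounds of [7,8] ignore the blocks and require $O(Kd\log^2(Kd)\log N)$ rows. For Hadamard matrices, logarithmic factors are known to be necessary for the ordinary RIP [9]. Bounds for group-sparse signals under other structured matrices also carry logarithmic factors [10]. The fast transforms of [11] have an optimal RIP order, but only for sparsity up to about $\sqrt N$.

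More is known for a typical support. Random subdictionaries are well conditioned, up to a logarithmic loss [12,13]. The limiting distribution of their singular values has been determined for several frames [14–16]. A limiting distribution does not control the extreme singular values, however, and the B-RIP requires such control on all supports at once.

In this article we study the *scrambled* ensemble, in which the columns of a partial Fourier or Hadamard matrix are permuted at random. It has long been used in practice [2,17], and it can be applied in $O(N\log N)$ operations. Our main result, Theorem 4, states that with high probability all vectors $x$ satisfy

$$
\big|\,\|\Phi x\|_2-\|x\|_2\,\big|\le(1+\varepsilon)\sqrt{\frac{d+C\log^5N}{M}}\;\sum_{i=1}^n\|x[i]\|_2+\varepsilon\|x\|_2 .\tag{1}
$$

Here $x[i]$ is the $i$th block, $C$ depends only on $\varepsilon$, and $N$ is large. We assume that $M\le N/2$ and that $M$ exceeds both $d+C\log^5N$ and a fixed power of $\log N$.

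Inequality (1) is the bound that Gordon's theorem [18] gives for a Gaussian matrix, with $\log^5N$ in place of $\log n$. The logarithms are added to the block length instead of multiplying it. When $M\gg d\gg\log^5N$, no matrix has a better leading constant. To our knowledge, this is the first B-RIP bound of order $Kd$ for a partial Fourier ensemble.

The proof draws on known ideas: the counting of non-backtracking walks [19], leave-one-out resolvent identities [20], Talagrand's convex distance inequality [21] and Maurey's sampling argument. Its two main steps are the following. First, a randomly weighted incoherent tight frame has no outlying eigenvalue. Second, this remains true after an adversary changes a small set of weights. The second step makes the failure probability small enough to cover all supports.

Section 2 fixes the notation. Section 3 states the results and derives the recovery guarantees. Section 4 proves the underlying theorem on tight frames, and Section 5 concludes.

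## 2. Block-sparse compressed sensing and RIP

Write $x\in\mathbb C^N$ as $n$ consecutive blocks $x[1],\dots,x[n]\in\mathbb C^d$. It is *$K$-block-sparse* if at most $K$ blocks are nonzero. As in [6], put

$$
\|x\|_{(2,p)}=\sum_{i=1}^n\|x[i]\|_2^p,\qquad 0<p\le1 .
$$

Given $y=\Phi x+e$ with $\|e\|_2\le e_0$, the mixed $\ell_2/\ell_p$-norm optimization is

$$
\min_{x'}\|x'\|_{(2,p)}\quad\text{s.t.}\quad\|y-\Phi x'\|_2\le e_0 .\tag{2}
$$

The RIP constant $\delta_s(\Phi)$ is the least $\delta$ such that $|\|\Phi x\|_2^2-\|x\|_2^2|\le\delta\|x\|_2^2$ for all $x$ with at most $s$ nonzero entries. The B-RIP asks the same of all $K$-block-sparse $x$.

Let $U$ be an $N\times N$ unitary matrix whose entries all have modulus $N^{-1/2}$, such as the discrete Fourier matrix or a normalized Hadamard matrix. Let $U_\Omega$ consist of a uniformly random set $\Omega$ of $M$ rows, and let $\Pi$ be an independent, uniformly random permutation matrix. The scrambled matrix is

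$$
\Phi=\sqrt{N/M}\;U_\Omega\Pi .\tag{3}
$$

Except in Theorem 1, we assume

$$
(\log N)^{C_0}\le M\le N/2,\tag{4}
$$

where $C_0=4000$. We have not tried to reduce this exponent. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the operator and Frobenius norms, and $\preceq$ is the semidefinite order.

## 3. Recovery from scrambled Fourier measurements

### 3.1. Motivation

We first show that without scrambling, long blocks do not save the logarithm, however the rows are chosen. A similar obstruction for repeated block-diagonal matrices is noted in [22].

**Theorem 1.** *Let $\Phi$ consist of any $M$ rows of the discrete Fourier matrix, scaled to have unit columns. Let $K<n/4$ and $0<c\le1$. If $\|\Phi x\|_2^2\ge c\|x\|_2^2$ for all $2K$-block-sparse $x$, then*

$$
M\ge\frac{c}{2400\log(225/c)}\,Kd\log\frac n{4K}.
$$

*Proof.* Let $\Omega\subset\mathbb Z_N$ be the set of frequencies, and put $F(j)=d^{-1}|\sum_{l=0}^{d-1}e^{2\pi ijl/N}|^2$. The mean of $F$ over $\mathbb Z_N$ is $1$, and $F(j)\le N^2/(4dj^2)$ for $0<|j|\le N/2$.

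Put $L=\lceil96/c\rceil$. Given $\omega_0\in\mathbb Z_N$, let $\Omega_0$ be the set of $\omega\in\Omega$ within cyclic distance $Ln$ of $\omega_0$. By averaging over $\omega_0$ and Markov's inequality, some $\omega_0$ satisfies

$$
|\Omega_0|\le\frac{12LM}{d},\qquad
\frac1M\sum_{\omega\in\Omega}F(\omega-\omega_0)\le4,\qquad
\frac1M\sum_{\omega\in\Omega\setminus\Omega_0}F(\omega-\omega_0)\le\frac2L .
$$

There are at least $(n/4K)^{K/2}$ sets $T$ of $K$ block indices with pairwise intersections smaller than $K/2$ [23, Lemma 10.12]. For each $T$, let $x_T$ have the blocks $\pm(Kd)^{-1/2}(e^{2\pi il\omega_0/N})_{l=0}^{d-1}$ on $T$ and vanish elsewhere.

For independent random signs, $\mathbb E|(\Phi x_T)_\omega|^2=F(\omega-\omega_0)/M$. We can therefore fix the signs so that $\|\Phi x_T\|_2^2\le12$ and the part of $\Phi x_T$ outside $\Omega_0$ has squared norm at most $6/L\le c/16$.

The vectors $x_T$ are $1$-separated, so the restrictions of $\Phi x_T$ to $\Omega_0$ are $\sqrt c/2$-separated. Comparing volumes gives $(n/4K)^{K/2}\le(15/\sqrt c)^{2|\Omega_0|}$, which proves the claim. ∎

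### 3.2. Exact recovery

For $0<p\le1$ define

$$
\nu_p=\sup_{u>0}\frac{2u-u^2}{u^p},\qquad c_p=\max_{u>0}\,(2u-u^2+\nu_pu^p).\tag{5}
$$

Elementary calculation gives $1\le\nu_p\le2$ and $2\le c_p\le4$. Moreover $c_1=4$, $c_{1/2}=1+2/\sqrt3\approx2.155$, and $c_p\to2$ as $p\to0$.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $C$ with the following property. Let $N\ge C$, assume (4), and suppose that*

$$
M\ge(c_p+\varepsilon)K\,(d+C\log^5N).\tag{6}
$$

*Then, with probability at least $1-1/N$, the matrix (3) is such that every $K$-block-sparse $x$ is the unique solution of (2) with $y=\Phi x$ and $e_0=0$.*

Unique recovery requires $M\ge2Kd$ for every matrix and every decoder when $2K\le n$. Hence (6) approaches the optimum when $d\gg\log^5N$ and $p$ is small.

### 3.3. Robust recovery

**Theorem 3.** *Under the hypotheses of Theorem 2, the following holds with probability at least $1-1/N$. Let $x\in\mathbb C^N$ be arbitrary, let $S$ be any set of $K$ block indices, and put $E=\sum_{i\notin S}\|x[i]\|_2^p$. If $\|y-\Phi x\|_2\le e_0$, then every solution $x'$ of (2) satisfies*

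$$
\|x'-x\|_2\le\frac{40}{\varepsilon}\,e_0+\Big(\frac{200}{\varepsilon}\Big)^{1/p}\frac{E^{1/p}}{K^{1/p-1/2}} .
$$

Both theorems follow from our main result.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is $C$ with the following property. Let $N\ge C$, assume (4), and suppose that $d+C\log^5N\le M$. Then, with probability at least $1-1/N$, the matrix (3) satisfies (1) for all $x\in\mathbb C^N$.*

In particular, every union of $K$ column blocks has all its singular values within

$$
(1+\varepsilon)\sqrt{K(d+C\log^5N)/M}+\varepsilon
$$

of $1$. For long blocks these are the Gaussian edges $1\pm\sqrt{Kd/M}$.

*Proof of Theorem 3.* Apply Theorem 4 with $\varepsilon'=\varepsilon/100$. Assume $h=x'-x\ne0$ and put $r_i=\|h[i]\|_2$. As in [6], minimality of $x'$ gives

$$
\sum_{i\notin S}r_i^p\le\sum_{i\in S}r_i^p+2E .
$$

For $t>0$, bound $2tr_i-t^2r_i^2$ by $\nu_p(tr_i)^p$ when $i\notin S$, and then use the definition of $c_p$ on $S$. This gives

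$$
2t\|h\|_{(2,1)}-t^2\|h\|_2^2\le c_pK+2\nu_pt^pE .
$$

The choice $t=\sqrt{c_pK}/\|h\|_2$ yields

$$
\|h\|_{(2,1)}\le\sqrt{c_pK}\,\|h\|_2\Big(1+\frac{\nu_pt^pE}{c_pK}\Big).
$$

If the last fraction exceeds $\varepsilon'$, then $\|h\|_2^p\le(200/\varepsilon)K^{p/2-1}E$. Otherwise, (1) and (6) give

$$
2e_0\ge\|\Phi h\|_2\ge\Big(1-\varepsilon'-\frac{(1+\varepsilon')^2}{\sqrt{1+\varepsilon/4}}\Big)\|h\|_2\ge\frac{\varepsilon}{20}\|h\|_2 .\qquad∎
$$

**Remark 1.** Theorem 2 is the case $e_0=E=0$ of Theorem 3.

**Remark 2.** The null space of any $M\times N$ matrix with $M<N$ contains a nonzero $h$ supported on $\lfloor M/d\rfloor+1$ blocks. Thus $\|h\|_{(2,1)}\le\sqrt{M/d+1}\,\|h\|_2$. No matrix can therefore improve the leading coefficient $\sqrt{d/M}$ in (1) by a constant factor as $M/d\to\infty$ and $\varepsilon\to0$.

### 3.4. General tight frames

Only three properties of the partial Fourier matrix are needed.

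**Theorem 5.** *For every $\varepsilon\in(0,1)$ there are $C'$ and $\delta\in(0,1)$ with the following property. Let $N\ge C'$, assume (4), and let $1\le m_*\le M/d$. Suppose that $\Psi\in\mathbb C^{M\times N}$ satisfies:*

1. *its columns have unit norm and $\Psi\Psi^*=(N/M)I$;*
2. *distinct columns have inner products of modulus at most $4\sqrt{\log N/M}$;*
3. *$\delta_s(\Psi)\le\delta$ for $s=\lceil C'm_*\log^2N\rceil$.*

*Then, with probability at least $1-N^{-2}$, the matrix $\Phi=\Psi\Pi$ satisfies*

$$
\big|\,\|\Phi x\|_2-\|x\|_2\,\big|\le\frac{1+\varepsilon}{\sqrt{m_*}}\|x\|_{(2,1)}+\varepsilon\|x\|_2\qquad\text{for all }x\in\mathbb C^N .\tag{7}
$$

*Proof of Theorem 4.* Take $\Psi=\sqrt{N/M}\,U_\Omega$ and $m_*=M/(d+C\log^5N)$. Property 1 always holds. By Hoeffding's inequality for sampling without replacement [24], property 2 fails with probability at most $2N^{-2}$.

For property 3 we use the theorem of Haviv and Regev [8]. It says that $O_\delta(s\log^2s\log N)$ independent uniform rows of $U$, suitably normalized, have $\delta_s\le\delta/2$ except with probability $N^{-\Omega(\log s)}$. This number of rows is at most $M$ if $C$ is large.

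The quantity $\max(\delta_s-\delta/2,0)$ is at most $N$, and it is a convex function of the average of the outer products of the rows. Its expectation cannot increase when we take more rows, by Jensen's inequality, or when we sample without replacement [24]. Since $s\ge\log N$, Markov's inequality shows that property 3 fails with probability at most $N^{-2}$ for large $N$. Theorem 5 now applies. ∎

## 4. Proof of Theorem 5

Put $\alpha=M/N$, $a=\alpha/(1-\alpha)\le1$ and $\mu=4\sqrt{\log N/M}$. Let $P$ be the orthogonal projector onto the range of $\Psi^*$, and let

$$
A=\Psi^*\Psi-I=a^{-1}P-(I-P).
$$

Properties 1 and 2 give

$$
A_{jj}=0,\qquad|A_{jk}|\le\mu,\qquad\sum_k|A_{jk}|^2=\|A\|=\frac1a,\qquad M\le aN\le2M .\tag{8}
$$

In Lemmas 1–3, $\Xi$ is a diagonal matrix whose entries are independent copies of a real random variable $\xi$. In each lemma, $N$ is assumed to exceed a bound that depends only on the fixed parameters.

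### 4.1. Random weights create no outlier

**Lemma 1.** *Fix $\theta\in[1/2,1)$ and $b\ge1$. Suppose that $|\xi|\le b$, $\mathbb E\xi=0$ and $\mathbb E\xi^2\le\theta^2a$. Then the spectral radius of $A\Xi$ is less than $1$ with probability at least $1-1/N$.*

*Proof.* Let $q=\lceil\log^2N\rceil$ and $X=(A\Xi)^qA$, a Hermitian matrix. If the spectral radius is at least $1$, then $1\le\|X\Xi\|\le b\|X\|_F$. It therefore suffices to prove $\mathbb E X_{ij}X_{ji}\le N^{-4}$ for all $i,j$.

*Expansion.* The product $X_{ij}X_{ji}$ is a sum over labellings of a cycle with $2q+2$ positions. Two positions, the *roots*, have the fixed labels $i$ and $j$. Every other position has a label in $\{1,\dots,N\}$ and contributes the corresponding entry of $\Xi$. Every edge contributes an entry of $A$.

By the moment–cumulant formula, the expectation is a sum of terms $\mathrm{val}(\pi)$ over partitions $\pi$ of the $2q$ non-root positions. In $\mathrm{val}(\pi)$, each class of $\pi$ has one label, which is summed without restriction. A class of size $r$ contributes the $r$th cumulant $\chi_r$ of $\xi$. Expressing cumulants through moments gives

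$$
\chi_1=0,\qquad\chi_2\le\theta^2a,\qquad|\chi_r|\le r^rb^{r-2}a\le(2qb)^ra .
$$

Contracting the classes turns the cycle into a connected multigraph, in which a class of size $r$ has degree $2r$. We may assume that there are no singleton classes and no loops, since otherwise $\mathrm{val}(\pi)=0$.

Call a class *regular* if it has size $2$ and is joined to two distinct neighbours by double edges. Call the other classes *irregular*. Let there be $v$ irregular classes, containing $g$ positions in total.

The regular classes form paths, which we call *chains*. Both ends of a chain are attached to roots or irregular classes. Replacing each chain by a double edge gives the *reduced graph*. It has $g+2$ edges, so there are at most $(g+2)/2$ chains.

*Counting the partitions.* Call a position a *turn* if its two neighbours on the cycle belong to the same vertex. In a regular class, either both positions are turns or neither is. A chain contains at most one class of turns, since otherwise the cycle would be trapped between two of them. Mark the roots, the irregular positions and the turns. At most $2g+4$ positions are marked.

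Let $u$ be unmarked, and let its *partner* $u'$ be the other position of its class. If $u+1$ is also unmarked, its partner is $u'+1$ or $u'-1$. The sign is constant along a run of unmarked positions, because distinct positions have distinct partners.

Thus $\pi$ is determined by three items for each marked position: its location, the first position of its class, and the first partner and sign of the run that follows it. For given $g$ there are at most $(4q+4)^{6g+12}$ partitions.

*Bounding one term.* By (8), summing the labels of a chain with $l$ classes leaves a function of the two end labels that is bounded by $\theta^{2l}\mu^2$. Bounding all other entries of $A$ by $\mu$ gives

$$
|\mathrm{val}(\pi)|\le\theta^{2q-g}(2qb)^g(aN)^v\mu^{g+2}.\tag{9}
$$

We improve (9) by using cancellation along single edges.

Put $g_0=g-2v\ge0$, and call an irregular class of size $2$ *light*. The classes of size at least $3$ contain at most $3g_0$ positions. Together with the roots, they have total degree at most $6g_0+4$. Hence at least $g/2-15g_0/2-4$ light classes are adjacent to none of them.

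Consider such a light class. Its edge multiplicities cannot be $(2,2)$, because it is irregular. They cannot be $(4)$, because the graph is connected. So they are $(3,1)$, $(2,1,1)$ or $(1,1,1,1)$. Each of its single edges leads to another light class. At most one chain ends at it, and only in the case $(2,1,1)$. Consequently one of its single edges is the only link between its two endpoints in the reduced graph.

Choose such edges greedily so that no two of them share a vertex or are linked in the reduced graph. One choice excludes at most $32$ candidates. The number $g_1$ of chosen edges is therefore at least $(g/2-15g_0/2-4)/64$, which implies

$$
g_0+g_1\ge g/128-1 .
$$

Fix all labels in the reduced graph except those of the endpoints of the chosen edges. The remaining sum is a product of $g_1$ factors of the form $\sum_{j,k}A_{jk}f(j)f'(k)$. Each factor has modulus at most $(N/a)\|f\|_\infty\|f'\|_\infty$, whereas (9) used the coefficient $N^2\mu$. Each chosen edge thus gains a factor $(aN\mu)^{-1}\le M^{-1/2}$, and

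$$
|\mathrm{val}(\pi)|\le\theta^{2q}\big(32qb\sqrt{\log N}\big)^gM^{-(g_0+g_1)/2}
\le\theta^{2q}M^{1/2}\big(32qb\sqrt{\log N}\,M^{-1/256}\big)^g .
$$

By (4), $(4q+4)^6\cdot32qb\sqrt{\log N}\,M^{-1/256}\le1/2$ for large $N$. Summing over $g$ gives

$$
\mathbb E X_{ij}X_{ji}\le2(4q+4)^{12}M^{1/2}\theta^{2q}\le N^{-4}.\qquad∎
$$

Call a real diagonal matrix $Z$ *admissible* if $A^{-1}+Z$ has $M$ positive and $N-M$ negative eigenvalues, as $A^{-1}$ does. For such $Z$, write $R(Z)=(A^{-1}+Z)^{-1}$. By monotonicity of eigenvalues, a diagonal matrix that lies between two admissible ones is admissible. Therefore, for diagonal $V\succeq0$ and $\sigma=\pm1$,

$$
Z\text{ and }Z+\sigma V\text{ admissible}\quad\Longrightarrow\quad I+\sigma V^{1/2}R(Z)V^{1/2}\succ0 .\tag{10}
$$

Indeed, $I+t\sigma V^{1/2}R(Z)V^{1/2}$ is invertible for all $t\in[0,1]$.

**Lemma 2.** *Fix $\gamma\in(0,1)$ and $b\ge1$. Suppose that*

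$$
|\xi|\le b,\qquad\mathbb E\xi^2\le(1-\gamma)a,\qquad|\mathbb E\xi|\le\frac{\gamma^2a}{200(1+b)} .
$$

*Then $\Xi$ is admissible with probability at least $1-1/N$.*

*Proof.* We remove the mean by a transformation that preserves admissibility. For $|t|\le t_0=\gamma/(32(1+b))$, put

$$
\varphi_t(\xi)=\xi+\frac{t(\xi+a)(1-\xi)}{1+t(\xi+a)} .
$$

Since $A^{-1}+\Xi=(\Xi+aI)P-(I-\Xi)(I-P)$, we have

$$
A^{-1}+\varphi_t(\Xi)=\big(I+t(\Xi+aI)\big)^{-1}\,(A^{-1}+\Xi)\,\big(I+t(1+a)P\big).
$$

This Hermitian matrix is thus invertible either for all such $t$ or for none. By continuity, admissibility of $\varphi_t(\Xi)$ does not depend on $t$.

We have $\mathbb E(\xi+a)^2\le4a$ and $\mathbb E(\xi+a)(1-\xi)\ge\gamma a/2$. Also,

$$
|\varphi_t(\xi)-\xi-t(\xi+a)(1-\xi)|\le2t^2(1+b)(\xi+a)^2 .
$$

It follows that $\mathbb E\varphi_{-t_0}(\xi)<0<\mathbb E\varphi_{t_0}(\xi)$. Choose $t$ with $\mathbb E\varphi_t(\xi)=0$.

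The bound $|\varphi_t(\xi)-\xi|\le(\gamma/16)|\xi+a|$ gives $|\varphi_t(\xi)|\le2b$ and $\mathbb E\varphi_t(\xi)^2\le(1-\gamma/4)^2a$. By Lemma 1, with probability at least $1-1/N$, the matrix $A^{-1}+u\varphi_t(\Xi)$ is invertible for all $u\in[0,1]$. Then $\varphi_t(\Xi)$ is admissible, and so is $\Xi$. ∎

### 4.2. Stability under sparse changes

For an integer $k\ge1$, write $k'=4k\lceil\log N\rceil$.

**Lemma 3.** *Fix $\gamma\in(0,1)$ and $b\ge1$. There are $\delta\in(0,1)$ and $C_1$ with the following property. Suppose that $\delta_{k+k'}(\Psi)\le\delta$ and*

$$
|\xi|\le b,\qquad\mathbb E\xi=0,\qquad\mathbb E\xi^2\le(1-\gamma)a,\qquad\mathbb E|\xi|\le ba .
$$

*Put $V=|\Xi|+aI$. Then, with probability at least $1/2$, both of the following hold:*

- *$\|\Psi V^{1/2}\|\le C_1$;*
- *$\Xi+\Delta$ is admissible for every real diagonal $\Delta$ with $\|\Delta\|\le b$ and at most $k$ nonzero entries.*

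*Proof.* We shall choose large constants $\omega$ and $L$, and then $\delta$, in this order. Assign the indices independently and uniformly to $L$ batches. Let $\Xi_\ell$ and $V_\ell$ be the parts of $\Xi$ and $V$ in batch $\ell$.

An entry of $V$ is at most $b+1$, has mean at most $(b+1)a$, and has second moment at most $4a$. For a small $\omega_0=\omega_0(\gamma,b)$, Lemma 2 therefore applies to $Z\pm\omega_0V$ whenever $Z$ is $0$, $\Xi$ or $\Xi-\Xi_\ell$. If $L$ is large in terms of $\omega,\gamma,b$, it also applies to $\Xi-\Xi_\ell\pm\omega V_\ell$.

Write $R=R(\Xi)$ and $R_\ell=R(\Xi-\Xi_\ell)$. By (10), with probability at least $1-(4L+4)/N$, the matrices $\Xi$ and $\Xi-\Xi_\ell$ are admissible and

$$
\|V^{1/2}R'V^{1/2}\|\le\frac1{\omega_0}\quad\big(R'\in\{A,R,R_1,\dots,R_L\}\big),\qquad
\|V_\ell^{1/2}R_\ell V_\ell^{1/2}\|\le\frac1\omega .\tag{11}
$$

We work on this event.

The case $R'=A$ bounds $\|\Psi V^{1/2}\|$. If $u$ is a unit vector with at most $k$ nonzero entries, then $\|\Psi u\|_2^2\le2$, so $\|V^{1/2}Au\|_2$ is bounded as well. The identity $R(Z)=A-R(Z)ZA$ and (11) now give

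$$
\|\Psi V^{1/2}\|\le C_1,\qquad\|V^{1/2}R'u\|_2\le C_1\tag{12}
$$

for all such $u$ and all $R'$ in (11). The constant $C_1$ depends only on $\gamma$ and $b$.

Two resolvent identities yield

$$
R=A-\sum_\ell A\Xi_\ell R_\ell+\sum_\ell A\Xi_\ell R_\ell\Xi_\ell R .\tag{13}
$$

We estimate the real number $u^*Ru$ term by term. The first term contributes at most $\delta$. By (11), (12) and the Cauchy–Schwarz inequality, the last sum contributes at most

$$
\frac1\omega\sum_\ell\|V_\ell^{1/2}Au\|_2\,\|V_\ell^{1/2}Ru\|_2\le\frac{C_1^2}{\omega}.
$$

For the middle sum, fix $u$ and $\ell$. Let $J'$ index the $k'$ entries of $Au$ of largest modulus. The RIP gives $\|(Au)_{J'}\|_2\le\delta$, so all other entries are at most $\delta/\sqrt{k'}$ in modulus. By (12), the indices in $J'$ contribute at most $\sqrt b\,C_1\delta$ to $(Au)^*\Xi_\ell R_\ell u$.

The real part of the remaining contribution is $\sum_jY_j$, where $j$ runs over batch $\ell$ outside $J'$ and

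$$
Y_j=\xi_j\operatorname{Re}\big(\overline{(Au)_j}\,(R_\ell u)_j\big).
$$

Given the batches and $\Xi-\Xi_\ell$, the $Y_j$ are independent and centred. Write $\mathbb E'$ for this conditional expectation. The inequality $e^{z-z^2/2}\le1+z+z^2/2$ gives, for real $t$,

$$
\mathbb E'\exp\Big(t\sum_jY_j-\frac{t^2}2\sum_j\big(Y_j^2+\mathbb E'Y_j^2\big)\Big)\le1 .
$$

When (12) holds, $\sum_j(Y_j^2+\mathbb E'Y_j^2)\le bC_1^2\delta^2/k'$. Hence the probability that (12) holds and $|\sum_jY_j|>\sqrt b\,C_1\delta$ is at most $2e^{-k'/2}$.

Take a $1/4$-net of the unit sphere on each support of size $k$. These nets contain at most $(81N)^k$ vectors in total, and $2L(81N)^ke^{-k'/2}\to0$ as $N\to\infty$. So, with probability at least $1/2$, every $k\times k$ principal submatrix of $R$ satisfies

$$
\|R_{JJ}\|\le2\big(\delta+2L\sqrt b\,C_1\delta+C_1^2/\omega\big).
$$

Choose $\omega$, then $L$, then $\delta$ so that the right-hand side is less than $1/b$. Then $I+t\Delta R$ is invertible for all $t\in[0,1]$ and every $\Delta$ in the statement. Thus $\Xi+\Delta$ is admissible. ∎

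### 4.3. An exponentially small failure probability

**Lemma 4.** *Fix $\gamma,\eta\in(0,1)$ and $b\ge1$. There are $c,\delta>0$ with the following property. Suppose that $\delta_{k+k'}(\Psi)\le\delta$, and let $\sigma=\pm1$.*

*Let $w_1,\dots,w_N$ be a uniformly random arrangement of a list of numbers in $[0,b]$ with at most $G$ distinct values. Assume that the list has mean $\bar w\le ba/2$ and variance at most $(1-\gamma)a$, and that both factors of*

$$
D=(1+\sigma\bar w)(1-\sigma\bar w/a)
$$

*are positive. Then, with probability at least $1-2(N+1)^Ge^{-ck}$, every $x$ supported on $\{j:w_j>0\}$ satisfies*

$$
-\sigma\,x^*Ax\le\sum_{j:\,w_j>0}\Big(\frac{D+\eta}{w_j}+\frac{\bar w}a\Big)|x_j|^2 .\tag{14}
$$

*Proof.* First draw the $w_j$ independently from the list. Put $W=\operatorname{diag}(w_j)$ and

$$
H(W)=W^{1/2}\big(-\sigma A-(\bar w/a)I\big)W^{1/2}.
$$

The number $\bar w$ remains the mean of the given list. It suffices to show $H(W)\preceq(D+\eta)I$.

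The matrix $-\sigma\bar wI$ is admissible because both factors of $D$ are positive. Checking the two eigenvalues of $A$ gives

$$
R(-\sigma\bar wI)=D^{-1}\big(A+(\sigma\bar w/a)I\big).
$$

Apply Lemma 3 to $\Xi=\sigma(W-\bar wI)$. We obtain a set $\mathcal G$ of weight matrices, of probability at least $1/2$, with the following property. Whenever $W''$ has entries in $[0,b]$ and differs from a member of $\mathcal G$ in at most $k$ entries,

$$
H(W'')\preceq DI,\qquad\|\Psi W''^{1/2}\|\le C_2 ,\tag{15}
$$

where $C_2=C_2(\gamma,b)$. The first inequality is (10) with $Z=-\sigma\bar wI$ and $V=W''$. The second follows from $W\preceq b(|\Xi|+aI)$ and the RIP on the changed entries.

Talagrand's convex distance inequality [21] states the following for a set $\mathcal G$ of product measure at least $1/2$. With probability at least $1-2e^{-\rho^2/4}$, the point $W$ is such that for every nonnegative vector $f$ there is $W'\in\mathcal G$ with

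$$
\sum_{j:\,w_j\ne w_j'}f_j\le\rho\|f\|_2 .
$$

Take $\rho=\beta^2\sqrt k$, where $\beta\le1/2$ will be chosen below, and consider such a $W$.

Given a unit vector $u$, let $J$ index its $k$ entries of largest modulus. Put $f_j=|u_j|^2$ outside $J$ and $f_j=0$ on $J$. Then $\|f\|_2\le k^{-1/2}$. Take the corresponding $W'$, and let $W''$ equal $W$ on $J$ and $W'$ elsewhere.

Let $u'$ be the restriction of $u$ to the indices where $W$ and $W''$ agree. Then $\|u-u'\|_2\le\beta$, and (15) gives

$$
u'^*H(W)u'\le D,\qquad\|\Psi W^{1/2}u'\|_2\le C_2 .
$$

Since $u$ is arbitrary, $\|\Psi W^{1/2}\|\le C_2+\beta\|\Psi W^{1/2}\|$. Hence $\|H(W)\|\le C_3:=4C_2^2+b+b^2$, and $u^*H(W)u\le D+2\beta C_3$. Choose $\beta=\eta/(2C_3)$ and $c=\beta^4/4$.

Finally, the independent sample has exactly the multiplicities of the list with probability at least $(N+1)^{-G}$, because these are the most likely multiplicities. Conditioned on this event, it is a uniformly random arrangement. ∎

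### 4.4. Completion of the proof

Put $m=M/d$, $\zeta=\varepsilon^2/13$ and $K_0=\lceil m_*/\zeta^2\rceil$, so that $K_0\le2m/\zeta^2$. Let $\eta$ be sufficiently small in terms of $\zeta$, with $1/\eta$ an integer. The constants in $O(\eta)$ below depend only on $\zeta$.

*A finite family of weights.* Consider all triples $(\sigma,t,z)$ of the following kind. The sign $\sigma$ is $\pm1$, and $t\in(0,2]$ is a multiple of $\eta$. The vector $z\in\{0,\eta,2\eta,\dots,1/\eta\}^n$ has at most $K_0$ nonzero entries.

Give every coordinate of block $i$ the weight $tz_i$. The permutation $\Pi$ arranges these weights uniformly among the columns of $\Psi$. There are at most $N^{2K_0+1}$ triples for large $N$, each with at most $\eta^{-2}+1$ distinct weights.

Apply Lemma 4 with $\gamma=\zeta$, $b=2/\eta$ and $k=\lceil C_4m_*\log N\rceil$, where $C_4=C_4(\varepsilon)$ is large. Property 3 of Theorem 5 supplies the RIP hypothesis. With probability at least $1-N^{-2}$, inequality (14) holds for every triple that satisfies the hypotheses of that lemma. We work on this event.

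*Block-sparse vectors.* Let $x$ be a $K_0$-block-sparse unit vector. Put $r_i=\|x[i]\|_2$ and $\kappa=\|x\|_{(2,1)}/\sqrt m$. Then $\kappa\le2/\zeta$ and $\alpha\kappa^2\le1$.

Let $z_i$ be $\min(\sqrt m\,r_i,1/\eta)$, rounded up to a multiple of $\eta$. Truncation changes $m^{-1}\sum_i z_i$ by at most $\eta$, and rounding changes it by at most $\eta K_0/m$. Thus

$$
\frac1m\sum_iz_i=\kappa+O(\eta),\qquad
\frac1m\sum_iz_i^2\le1+O(\eta),\qquad
\sum_{i:\,r_i>0}\frac{r_i^2}{z_i}\le\kappa+\eta .
$$

Write $Q=(1-\alpha)(1-\alpha\kappa^2)\in[0,1]$. The weights $tz_i$ satisfy

$$
\bar w=\alpha t\kappa+O(\eta),\qquad
\frac{\bar w}a=(1-\alpha)t\kappa+O(\eta),\qquad
\frac{\operatorname{Var}w}{a}\le t^2Q+O(\eta).\tag{16}
$$

For $\sigma=-1$ put $t_*=1$. For $\sigma=+1$ we need only consider $\kappa\le1$, and we put $t_*=Q^{-1/2}\in[1,2]$. In both cases let $t$ be $(1-\zeta)t_*$, rounded down to a multiple of $\eta$.

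By (16), the mean and variance conditions of Lemma 4 hold for small $\eta$. Both factors of $D$ are positive. For $\sigma=-1$ this follows from $\alpha\kappa\le\sqrt\alpha\le2^{-1/2}$. For $\sigma=+1$ it follows from $(1-\alpha)t_*\kappa\le1$.

Inequality (14), applied to $\Pi x$, now gives

$$
-\sigma\big(\|\Phi x\|_2^2-1\big)\le\kappa\Big(\frac1t+tQ-\sigma(1-2\alpha)\kappa\Big)+O(\eta).\tag{17}
$$

For $\sigma=-1$, the right-hand side is at most $2\kappa+\kappa^2+2\zeta(1+\kappa)$. Hence $\|\Phi x\|_2\le1+\kappa+\zeta$.

For $\sigma=+1$, use $2\sqrt Q\le2-\alpha-\alpha\kappa^2$. The right-hand side of (17) is then at most

$$
2\kappa-\kappa^2-\alpha\kappa(1-\kappa)^2+3\zeta .
$$

Hence $\|\Phi x\|_2\ge1-\kappa-\sqrt{3\zeta}$, which is also true when $\kappa>1$.

By homogeneity, and since $m_*\le m$, every $K_0$-block-sparse $x$ satisfies

$$
\big|\,\|\Phi x\|_2-\|x\|_2\,\big|\le\frac{\|x\|_{(2,1)}}{\sqrt{m_*}}+2\sqrt\zeta\,\|x\|_2 .\tag{18}
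$$

In particular, each column block of $\Phi$ has norm at most $3$.

*Arbitrary vectors.* Let $x\ne0$ and $B=\|x\|_{(2,1)}$. Choose block $i$ with probability $\|x[i]\|_2/B$, rescale it to norm $B$, and set the other blocks to zero. Let $\tilde x$ be the average of $K_0$ independent copies of this vector.

Then $\tilde x$ is $K_0$-block-sparse, $\|\tilde x\|_{(2,1)}=B$ and $\mathbb E\tilde x=x$. Moreover,

$$
\mathbb E\big(\|\tilde x-x\|_2^2+\|\Phi(\tilde x-x)\|_2^2\big)\le\frac{10B^2}{K_0}\le\frac{10\zeta^2B^2}{m_*}.
$$

Apply (18) to a realization that satisfies this bound. The triangle inequality gives

$$
\big|\,\|\Phi x\|_2-\|x\|_2\,\big|\le(1+13\zeta)\frac B{\sqrt{m_*}}+2\sqrt\zeta\,\|x\|_2 ,
$$

which implies (7). ∎

## 5. Conclusion

In the range (4), and for blocks much longer than $\log^5N$, a scrambled Fourier or Hadamard matrix satisfies the same block isometry inequality as a Gaussian matrix. Uniform and stable recovery is then possible from about $4Kd$ measurements by convex optimization. The non-convex model needs about $2.16Kd$ measurements at $p=1/2$, and nearly $2Kd$ for small $p$. Without scrambling, a constant lower restricted isometry bound for Fourier rows costs an additional factor of order $\log(n/K)$.

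The guarantees are asymptotic, and the constants in the proof are far too large to predict behaviour at practical sizes. For $p<1$ they concern global minimizers of (2); we do not prove that the re-weighted algorithm of [6] finds them. It remains open whether $\log^5N$ can be reduced to the Gaussian value $\log n$.
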